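\documentclass[a4paper,12pt,reqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}_{n}}
\newcommand{\law}{\stackrel{\mathcal{L}}{\to}}

\title{The Spectrum of the Whittle Approximation for Fractional Brownian Motion with Constant Drift}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a fractional Brownian motion with Hurst parameter $H\in(0,1)$ and constant drift, observed on a grid of mesh $1/n$ in $[0,1]$. We determine the spectrum of the matrix that compares the Whittle likelihood with the exact likelihood. For every $n$ its eigenvalues lie in $[1,\sin^{-2}(\pi H)]$. This interval is optimal, and the eigenvalues fill it with an explicit density of order $\log n$. We derive two statistical consequences for $H\neq1/2$. First, the Whittle likelihood is not efficient for the drift. Its efficiency has a closed form, with limits $0$ and $2/3$ as $H\to0$ and $H\to1$. Second, the Whittle estimator of $H$ exceeds the maximum likelihood estimator by an explicit multiple of $(\log n)^{2}/n$, with a Gaussian fluctuation of order $(\log n)^{3/2}/n$.
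\end{abstract}

\section{Introduction}
Let $B^{H}$ be a fractional Brownian motion (fBm), and suppose that
\begin{equation}\label{model}
X_{t}=X_{0}+\mu t+\sigma B_{t}^{H},\qquad (H,\sigma,\mu)\in(0,1)\times(0,\infty)\times\R,
\end{equation}
is observed at the times $0,1/n,\dots,1$. The covariance matrix of the increments is a multiple of a Toeplitz matrix $\Sigma_{n}$. The Whittle approximation replaces $\Sigma_{n}^{-1}$ by the Toeplitz matrix $W_{n}$ of the reciprocal spectral density. Its error is therefore described by
\[
M_{n}:=\Sigma_{n}^{1/2}W_{n}\Sigma_{n}^{1/2},
\]
which would be the identity if the approximation were exact.

Takabatake \cite{T22} showed that a constant drift does not change the limit law of the quasi-Whittle likelihood estimator (QWLE) of $(H,\sigma)$. His proof rests on three estimates (Lemmas 4.1 and 5.1 of \cite{T22}), valid for every $\epsilon>0$, in which $\one:=(1,\dots,1)$:
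\begin{equation}\label{old}
\begin{gathered}
\|M_{n}-I_{n}\|_{F}=o(n^{\epsilon}),\\
\langle\one,W_{n}\one\rangle=o(n^{2-2H+\epsilon}),\qquad
\langle\one,W_{n}\Sigma_{n}W_{n}\one\rangle=o(n^{2-2H+\epsilon}).
\end{gathered}
\end{equation}
The last two quantities are error terms in \cite{T22}. They also determine the variance of the estimator that the Whittle likelihood provides for $\mu$ itself. This suggests the question studied here: \emph{what is hidden in the factors $n^{\epsilon}$, and does it make the Whittle likelihood statistically different from the exact one?}

For $(H,\sigma)$ there is no difference at first order, see \cite{FT86,D89,LRR12,FT19}. The exact maximum likelihood estimator (MLE) of all parameters, including the mean, was recently proven efficient in \cite{TYZ25}. The best linear estimator of the mean and the loss incurred by the sample mean are known from \cite{A74,ST88,D95}. At higher order, Edgeworth expansions have been derived for each estimator separately \cite{LRZ03,AL05,LP05}, and \cite{LP04} contains second-order expansions for traces of products of two Toeplitz matrices with singular symbols. The two likelihoods are compared directly in \cite{SY21} under short-memory assumptions. To our knowledge, these works determine neither the spectrum of $M_{n}$, nor the efficiency of the Whittle estimator of the drift, nor a limit law for the difference between the two estimators of $H$.

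The present paper answers the question for all $H\in(0,1)$. We obtain (1) the optimal bounds on $M_{n}$, valid for each $n$, and the asymptotic distribution of its eigenvalues; (2) the limiting spectral measure of $M_{n}$ in the direction of the drift, and hence the efficiency of the Whittle estimator of $\mu$; and (3) the limit law of the difference between the QWLE and the MLE of $H$. In particular, each bound in (\ref{old}) is replaced by an asymptotic equality with an explicit constant.

Section~\ref{sec_pre} fixes the notation and Section~\ref{sec_main} states the three theorems. They are proven in Sections~\ref{sec_spec}--\ref{sec_hurst}. The proof of the key lemma is postponed to Section~\ref{sec_key}.

\section{Preliminary Results}\label{sec_pre}
\subsection{Fractional Brownian Motion}
Put $d:=H-1/2$ and $c_{H}:=\Gamma(2H+1)\sin(\pi H)$. For an even integrable function $f$, let $T_{n}(f)$ be the $n\times n$ matrix with entries $(2\pi)^{-1}\int_{-\pi}^{\pi}e^{i(j-k)\lambda}f(\lambda)\,\dd\lambda$. The unit increments of $B^{H}$ have covariance matrix $T_{n}(f_{H})$, where
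\[
f_{H}(\lambda):=2c_{H}(1-\cos\lambda)\sum_{j\in\mathbb{Z}}|\lambda+2\pi j|^{-1-2H}.
\]
Following \cite{T22}, up to factors $2\pi$, we set
\begin{gather*}
b(H):=\exp\Big(\frac{1}{2\pi}\int_{-\pi}^{\pi}\log f_{H}\,\dd\lambda\Big),\qquad g_{H}:=\frac{f_{H}}{b(H)},\qquad \ell_{H}:=\partial_{H}\log g_{H},\\
\Sigma_{n}(H):=T_{n}(g_{H}),\qquad W_{n}(H):=T_{n}(1/g_{H}),\qquad
\mathcal{G}(H):=\frac{1}{4\pi}\int_{-\pi}^{\pi}\ell_{H}^{2}\,\dd\lambda .
\end{gather*}
Both $\ell_{H}$ and $\partial_{H}\ell_{H}$ have integral zero. Factoring out the term $j=0$ of the series shows that
\begin{equation}\label{logg}
\log g_{H}(\lambda)=-2d\log|\lambda|+\omega_{H}(\lambda),\qquad e^{\omega_{H}(0)}=c_{H}/b(H).
\end{equation}
Here $\omega_{H}$ and each of its derivatives in $H$ are even, bounded and Lipschitz on $[-\pi,\pi]$, locally uniformly in $H$.

\subsection{Notation}
We write $\|\cdot\|_{\op}$, $\|\cdot\|_{F}$ and $\|\cdot\|_{1}$ for the operator, Frobenius (Hilbert--Schmidt) and trace norms, $B(\cdot,\cdot)$ for the beta function, and $\psi:=\Gamma'/\Gamma$. We put $L:=\log n$, with $n\geq3$ in all estimates involving $L$. Constants in estimates do not depend on $n$ and are locally uniform in $H$. The arguments $n$ and $H$ are often dropped.

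The results are expressed through
\[
m_{H}(s):=\frac{\cosh^{2}\pi s}{\cosh^{2}\pi s-\sin^{2}\pi d},\qquad
\tau_{p}(H):=\frac{1}{2\pi}\int_{\R}(m_{H}(s)-1)^{p}\,\dd s,\quad p\geq1.
\]
The maximum of $m_{H}$ is $m_{H}(0)=\sin^{-2}(\pi H)$, and $\tau_{p}(H)>0$ unless $H=1/2$. The elementary integral $\int_{\R}(\cosh^{2}\pi s-\sin^{2}\theta)^{-1}\dd s=4\theta/(\pi\sin2\theta)$ and its derivative in $\theta$ give
\begin{equation}\label{tau}
\tau_{1}(H)=\frac{d\tan\pi d}{\pi},\qquad
\tau_{2}(H)=\frac{\tan^{2}\pi d}{2\pi^{2}}\,(1-2\pi d\cot2\pi d).
\end{equation}

\subsection{Estimators}
Let $\Theta_{H}\subset(0,1)$ be a compact interval. The true parameter is $(H_{0},\sigma_{0},\mu_{0})$, with $H_{0}$ in the interior of $\Theta_{H}$. Let $\Delta\mathbf{X}_{n}$ be the vector of observed increments. Define
\[
\widehat{H}_{n}\in\mathop{\rm arg\,min}_{H\in\Theta_{H}}\langle\Delta\mathbf{X}_{n},W_{n}(H)\Delta\mathbf{X}_{n}\rangle,\qquad
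\widehat{\mu}_{n}:=n\,\frac{\langle\one,W_{n}(\widehat{H}_{n})\Delta\mathbf{X}_{n}\rangle}{\langle\one,W_{n}(\widehat{H}_{n})\one\rangle}.
\]
Thus $\widehat{H}_{n}$ is the QWLE of \cite{T22}, and $\widehat{\mu}_{n}$ maximizes the Whittle likelihood in $\mu$ at $H=\widehat{H}_{n}$. Let $(\widetilde{H}_{n},\widetilde{\sigma}_{n},\widetilde{\mu}_{n})$ maximize the exact likelihood of $\Delta\mathbf{X}_{n}$ over $\Theta_{H}\times(0,\infty)\times\R$. Then $\widetilde{\mu}_{n}$ is given by the formula for $\widehat{\mu}_{n}$ with $\Sigma_{n}(\widetilde{H}_{n})^{-1}$ in place of $W_{n}(\widehat{H}_{n})$.

From the first-order theory we use only that
\begin{equation}\label{rootn}
\widehat{H}_{n}-H_{0}=O_{P}(n^{-1/2}),\qquad \widetilde{H}_{n}-H_{0}=O_{P}(n^{-1/2}).
\end{equation}
The first statement is contained in Theorem~3.5 of \cite{T22}. The second is contained in Theorem~2.1 of \cite{TYZ25}, applied to fractional Gaussian noise with unknown mean and variance, since $\widetilde{H}_{n}$ is unchanged when the increments are shifted or rescaled.

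\section{Main Results}\label{sec_main}
\subsection{Spectrum of the Whittle Approximation}
\begin{theorem}\label{thm_spec}
Let $H\in(0,1)$.
\begin{enumerate}[$(1)$]
\item For every $n\geq1$, in the sense of quadratic forms,
\[
\Sigma_{n}(H)^{-1}\leq W_{n}(H)\leq\frac{1}{\sin^{2}(\pi H)}\,\Sigma_{n}(H)^{-1}.
\]
\item For every integer $p\geq1$, we have $\Tr[(M_{n}-I_{n})^{p}]=2\tau_{p}(H)\log n+O(1)$.
\item Let $1<t<\sin^{-2}(\pi H)$. The number of eigenvalues of $M_{n}$ exceeding $t$ is
\[
\frac{2}{\pi^{2}}\,\mathrm{arcosh}\Big(|\cos\pi H|\sqrt{\frac{t}{t-1}}\Big)\log n+o(\log n).
\]
In particular, both constants in $(1)$ are the best ones valid for all $n$.
\end{enumerate}
\end{theorem}

The case $p=2$ gives $\|M_{n}-I_{n}\|_{F}^{2}=2\tau_{2}(H)\log n+O(1)$, the exact form of the first estimate in (\ref{old}).

\begin{remark}[\it Origin of the Methods]\rm
That $M_{n}$ is bounded by some constant follows from the Helson--Szeg\H{o} theorem \cite{HS60}; see \cite{NS09} for the related Sobolev-space theory of fBm. The number $1/\cos\pi d$ is familiar as the norm of the Riesz projection in a power-weighted $L^{2}$ space \cite{GK92}. We bring it to finite samples through the classical M\"obius covariance of Riesz kernels, which also underlies the projective invariance of fBm \cite{JNO18}. The case $p=1$ of (2) is a trace of two Toeplitz matrices, as in \cite{LP04}. For general $p$ we compare an oblique and an orthogonal projection by the device of Kerzman and Stein \cite{KS78}. The reduction to a Wiener--Hopf operator on an interval of length $\log n$ follows the idea of Landau and Widom \cite{LW80}, and its traces are evaluated as in Kac \cite{K54}.
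\end{remark}

\subsection{Inefficiency of the Whittle Estimator of the Drift}
Set $\iota_{n}(H):=n^{H-1}b(H)^{-1/2}\Sigma_{n}(H)^{-1/2}\one$ and
\begin{equation}\label{v}
v(H):=H(1-H)(2H-1)\Big(\psi(1)-\psi(2H-1)-\frac{3\pi}{\sin2\pi H}\Big),
\end{equation}
with $v(1/2):=1$ by continuity.

\begin{theorem}\label{thm_drift}
\begin{enumerate}[$(1)$]
\item For every $H\in(0,1)$ and every integer $p\geq0$,
\[
\langle\iota_{n},M_{n}^{p}\iota_{n}\rangle\to\kappa_{p}(H):=\frac{1}{2c_{H}\Gamma(2-2H)^{2}}\int_{\R}m_{H}(s)^{p}\,\frac{|\Gamma(1-H+is)|^{2}}{\cosh\pi s}\,\dd s .
\]
Moreover,
\[
\kappa_{0}=\frac{\Gamma(3/2-H)^{2}}{c_{H}\Gamma(2-2H)\Gamma(3-2H)},\qquad
\kappa_{1}=\frac{1}{c_{H}c_{1-H}},\qquad \kappa_{2}=\kappa_{1}^{2}\,v(H).
\]
\item As $n\to\infty$,
\[
\widehat{\mu}_{n}-\mu_{0}\law\mathcal{N}\big(0,\sigma_{0}^{2}v(H_{0})\big),\qquad
\widetilde{\mu}_{n}-\mu_{0}\law\mathcal{N}\big(0,\sigma_{0}^{2}/\kappa_{0}(H_{0})\big).
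\]
The efficiency $1/(\kappa_{0}(H)v(H))$ is strictly less than $1$ for every $H\neq1/2$. It tends to $0$ as $H\to0$ and to $2/3$ as $H\to1$.
\end{enumerate}
\end{theorem}

By (1), the last two quantities in (\ref{old}) are equivalent to $b(H)\kappa_{1}n^{2-2H}$ and $b(H)\kappa_{2}n^{2-2H}$. The case $p=0$ and the limit of $\widetilde{\mu}_{n}$ are known \cite{A74,TYZ25}, and are included for comparison. No rate appears in (2) because the time horizon is fixed.

\begin{remark}[\it Size of the Loss]\rm
Take $\sigma=1$. The curvature of the Whittle log-likelihood in $\mu$ suggests the variance $1/\kappa_{1}$, which for $H\neq1/2$ is smaller even than that of the MLE. The formulas give the following values.
\begin{center}
\begin{tabular}{l|cccc}
$H$&0.1&0.3&0.7&0.9\\ \hline
variance suggested by the curvature, $1/\kappa_{1}$&0.147&0.726&0.726&0.147\\
limit variance of the MLE, $1/\kappa_{0}$&0.563&0.945&0.987&0.985\\
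limit variance of $\widehat{\mu}_{n}$, $v$&0.905&0.961&0.999&1.182
\end{tabular}
\end{center}
The naive estimator $X_{1}-X_{0}$ has variance $1$, whereas $v(3/4)=\frac{3}{32}(3\pi+2\log2)>1$. Whittle weighting can thus be worse than no weighting at all.
\end{remark}

\subsection{Difference between QWLE and MLE of the Hurst Parameter}
\begin{theorem}\label{thm_hurst}
Let $\tau_{1}$, $\tau_{2}$ and $\mathcal{G}$ be evaluated at $H_{0}$.
\begin{enumerate}[$(1)$]
\item If $H_{0}\neq1/2$, then for every $\mu_{0}$ and $\sigma_{0}$,
\[
\frac{n}{(\log n)^{3/2}}\Big(\widehat{H}_{n}-\widetilde{H}_{n}-\frac{\tau_{1}}{\mathcal{G}}\,\frac{(\log n)^{2}}{n}\Big)
\law\mathcal{N}\Big(0,\frac{4\tau_{2}}{3\mathcal{G}^{2}}\Big).
\]
This holds jointly with $\sqrt{n}(\widetilde{H}_{n}-H_{0})\law\mathcal{N}(0,1/\mathcal{G})$, and the two limits are independent.
\item If $H_{0}=1/2$, then, with $Z$ standard normal,
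\[
\frac{n}{\log n}(\widehat{H}_{n}-\widetilde{H}_{n})\law\frac{(Z+\mu_{0}/\sigma_{0})^{2}}{\mathcal{G}}.
\]
\end{enumerate}
In both cases $\mathbb{P}(\widehat{H}_{n}>\widetilde{H}_{n})\to1$.
\end{theorem}

\begin{remark}\rm
The shift in (1) can be removed by inserting $\widehat{H}_{n}$ into $\tau_{1}/\mathcal{G}$, but the fluctuation of order $(\log n)^{3/2}/n$ remains. The drift is visible in the limit only when $H_{0}=1/2$. All statements concern the QWLE as defined in \cite{T22}. Replacing the frequency integral by a sum over Fourier frequencies gives a different estimator, which we do not treat.
\end{remark}

\section{Proof of Theorem~\ref{thm_spec}}\label{sec_spec}
\subsection{Notation}
We work in $L^{2}:=L^{2}([-\pi,\pi],\dd\lambda)$ and identify functions with multiplication operators. The functions $e_{k}(\lambda):=(2\pi)^{-1/2}e^{i(k-(n+1)/2)\lambda}$, $k\in\mathbb{Z}$, form an orthonormal basis. The orthogonal projection $P$ onto the span of $e_{1},\dots,e_{n}$ has the kernel
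\begin{equation}\label{dirichlet}
P(\lambda,\lambda')=\frac{\sin(n(\lambda-\lambda')/2)}{2\pi\sin((\lambda-\lambda')/2)},\qquad
|P(\lambda,\lambda')|\leq\min\Big(n,\frac{1}{\big||\lambda|-|\lambda'|\big|}\Big).
\end{equation}
Define $V_{\pm}:\mathbb{C}^{n}\to L^{2}$ by $V_{\pm}a:=g^{\pm1/2}\sum_{k=1}^{n}a_{k}e_{k}$. Then $V_{+}^{*}V_{+}=\Sigma$, $V_{-}^{*}V_{-}=W$ and $V_{-}^{*}V_{+}=I_{n}$. Set
\[
J:=V_{+}\Sigma^{-1/2},\quad \Pi:=JJ^{*},\quad E:=V_{+}V_{-}^{*},\quad N:=E-\Pi,\quad A:=i(E-E^{*}).
\]
The map $J$ is an isometry and $\Pi$ is the orthogonal projection onto the range of $V_{+}$. The operator $E$ is an oblique projection onto the same space, with kernel $P(\lambda,\lambda')\sqrt{g(\lambda)/g(\lambda')}$. Hence $N=\Pi N(1-\Pi)$, $A=i(N-N^{*})$, and
\begin{equation}\label{KS}
M_{n}=J^{*}EE^{*}J=I_{n}+J^{*}NN^{*}J,\qquad A^{2p}=(NN^{*})^{p}+(N^{*}N)^{p}.
\end{equation}
The advantage of $A$ is that its kernel is explicit and involves no inverse matrix.

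We use the variable $x:=\log(1/|\lambda|)$. For $j\geq1$, we write $h\in\mathcal{C}_{j}$ if $h$ is real and even in $\lambda$, locally Lipschitz in $x$, and
\[
|h|\leq C(1+|x|)^{j},\qquad|\dd h/\dd x|\leq C(1+|x|)^{j-1}
\]
with $C$ independent of $n$. Although $h$ may be unbounded, $hg^{\pm1/2}\in L^{2}$. Its products with the operators above are therefore well-defined operators of finite rank.

\subsection{Preliminary Lemmas}
The following key lemma is proven in Section~\ref{sec_key}. That proof uses Theorem~\ref{thm_spec}~(1), which does not depend on the lemma.
\begin{lemma}\label{key}
Let $p,j\geq1$ be integers.
\begin{enumerate}[$(1)$]
\item $\|(x-L)_{+}^{j}A\|_{F}=O(1)$, and $\|hE-Eh\|_{F}=O(L^{j-1/2})$ for $h\in\mathcal{C}_{j}$.
\item Uniformly over bounded even functions $h$,
\[
\Tr[hA^{2p}]=4\tau_{p}(H)\int_{0}^{L}h(e^{-x})\,\dd x+O(\|h\|_{\infty}).
\]
\end{enumerate}
\end{lemma}

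The second lemma concerns continuous time. For $|d|<1/2$ and $\widehat{u}(\xi):=\int e^{it\xi}u(t)\,\dd t$, put
\begin{gather*}
Q_{d}(u,w):=\frac{1}{2\pi}\int_{\R}|\xi|^{-2d}\,\widehat{u}\,\overline{\widehat{w}}\,\dd\xi,\qquad
\mathcal{M}_{d}u(s):=\int_{\R}u(t)|t|^{d-\frac12+is}|1-t|^{d-\frac12-is}\,\dd t,\\
\gamma_{d}(s):=\pi^{-1}\cosh(\pi s)\,\Gamma(\tfrac12-d+is)\,\Gamma(\tfrac12-d-is).
\end{gather*}
The reflection formula gives $\gamma_{d}\gamma_{-d}=m_{H}$. We call a compactly supported function of bounded variation \emph{interior} if it vanishes outside $[0,1]$, and \emph{exterior} if it vanishes on $(0,1)$.

\begin{lemma}\label{mobius}
If $u$ is interior and $w$ is exterior, then
\[
Q_{d}(u,u)=\frac{1}{2\pi}\int_{\R}\gamma_{d}\,|\mathcal{M}_{d}u|^{2}\,\dd s,\qquad
|Q_{d}(u,w)|^{2}\leq\sin^{2}(\pi d)\,Q_{d}(u,u)\,Q_{d}(w,w).
\]
\end{lemma}
\begin{proof}
Let each of $u_{1},u_{2}$ belong to $C_{c}^{\infty}(0,1)$ or to $C_{c}^{\infty}(\R\setminus[0,1])$. We claim that
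\begin{equation}\label{diag}
Q_{d}(u_{1},u_{2})=\frac{1}{2\pi}\int_{\R}\rho(s)\gamma_{d}(s)\,\mathcal{M}_{d}u_{1}(s)\,\mathcal{M}_{d}\overline{u_{2}}(-s)\,\dd s,
\end{equation}
where $\rho=1$ if the two functions are of the same type, and $\rho(s)=\sin\pi d/\cosh\pi s$ otherwise.

First let $0<d<1/2$. With $C_{d}:=\Gamma(1-2d)\sin(\pi d)/\pi=H(2H-1)/c_{H}$, we have
\begin{equation}\label{riesz}
Q_{d}(u_{1},u_{2})=C_{d}\iint u_{1}(t)\overline{u_{2}(t')}\,|t-t'|^{2d-1}\,\dd t\,\dd t'.
\end{equation}
The variable $z=\log|t/(1-t)|$ maps $(0,1)$ bijectively onto $\R$, and $\R\setminus[0,1]$ bijectively onto $\R\setminus\{0\}$. We have $|\dd t|=|t(1-t)|\,|\dd z|$. For two points of the same set,
\[
|t-t'|=|t(1-t)t'(1-t')|^{1/2}\,\big|2\sinh\tfrac{z-z'}{2}\big|,
\]
and for points of different sets $\sinh$ is replaced by $\cosh$. So (\ref{riesz}) is a convolution form in the functions $z\mapsto u_{k}(t)|t(1-t)|^{d+1/2}$, whose Fourier transforms are $\mathcal{M}_{d}u_{k}$. The kernels $C_{d}|2\sinh(z/2)|^{2d-1}$ and $C_{d}(2\cosh(z/2))^{2d-1}$ are integrable, and their Fourier transforms are, respectively,
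\begin{gather*}
C_{d}\big\{B(2d,\tfrac12-d+is)+B(2d,\tfrac12-d-is)\big\}=\gamma_{d}(s),\\
C_{d}\,B(\tfrac12-d+is,\tfrac12-d-is)=\frac{\sin\pi d}{\cosh\pi s}\,\gamma_{d}(s).
\end{gather*}
This proves (\ref{diag}) for $0<d<1/2$. Both sides are analytic in the strip $|\mathrm{Re}\,d|<1/2$, because $\widehat{u}_{k}$ and $\mathcal{M}_{d}u_{k}$ decrease rapidly and $\gamma_{d}$ grows at most polynomially. Hence (\ref{diag}) holds for all $|d|<1/2$. The lemma follows for smooth functions by the Cauchy--Schwarz inequality.

A general interior or exterior function is the $L^{1}$-limit of such smooth functions of the same type, with uniformly bounded variation. Their Fourier transforms are bounded by $C/(1+|\xi|)$. By dominated convergence they converge in the norm of $Q_{d}$, and their transforms $\mathcal{M}_{d}$ converge pointwise. Both assertions therefore pass to the limit.
\end{proof}

\subsection{Proof of Theorem~\ref{thm_spec}}
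The inequality $M_{n}\geq I_{n}$ is contained in (\ref{KS}). For the upper bound, let $\phi=\sum_{k\in\mathbb{Z}}a_{k}e_{k}$ be a finite sum and put $u_{\phi}:=\sum_{k}a_{k}1_{((k-1)/n,k/n)}$. Periodizing the integral that defines $Q_{d}$ gives
\[
Q_{d}(u_{\phi},u_{\phi})=n^{-2H}c_{H}^{-1}b(H)\,\|g^{1/2}\phi\|^{2}.
\]
Now $u:=u_{P\phi}$ is interior and $w:=u_{\phi}-u$ is exterior. By Lemma~\ref{mobius},
\begin{align*}
Q_{d}(u+w,u+w)&\geq Q_{d}(u,u)-2|\sin\pi d|\sqrt{Q_{d}(u,u)Q_{d}(w,w)}+Q_{d}(w,w)\\
&\geq\cos^{2}(\pi d)\,Q_{d}(u,u).
\end{align*}
The functions $g^{1/2}\phi$ are dense in $L^{2}$, and $Eg^{1/2}\phi=g^{1/2}P\phi$. Therefore
\begin{equation}\label{normE}
\|E\|_{\op}\leq1/\cos\pi d=1/\sin\pi H,
\end{equation}
and (1) follows from (\ref{KS}).

By (\ref{KS}), $\Tr[(M_{n}-I_{n})^{p}]=\frac12\Tr[A^{2p}]$. So (2) is Lemma~\ref{key}~(2) with $h=1$.

For (3), let $t_{1},\dots,t_{n}$ be the eigenvalues of $M_{n}$. The positive measures $L^{-1}\sum_{k}(t_{k}-1)\delta_{t_{k}}$ are supported in a fixed compact interval. By (2), their moments converge to those of the image of $\pi^{-1}(m_{H}(s)-1)\,\dd s$ under $m_{H}$. Hence they converge weakly to this measure, which has no atoms. It follows that $L^{-1}\#\{k:t_{k}>t\}\to\pi^{-1}|\{s:m_{H}(s)>t\}|$. Finally, $m_{H}(s)>t$ if and only if $\cosh^{2}\pi s<t\cos^{2}(\pi H)/(t-1)$. \qed

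\section{Proof of Theorem~\ref{thm_drift}}\label{sec_drift}
\subsection{Convergence of the Moments}
Let $\chi:=1_{(0,1)}$ and $\mathcal{V}_{\pm}u:=(2\pi)^{-1/2}|\xi|^{\mp d}\widehat{u}\in L^{2}(\R)$. Define an isometry $S_{n}:L^{2}\to L^{2}(\R)$ by $S_{n}\phi(\xi):=n^{-1/2}e^{i\xi/2}\phi(\xi/n)1_{\{|\xi|\leq\pi n\}}$.

By (\ref{logg}) and (\ref{dirichlet}), the kernel of $S_{n}ES_{n}^{*}$ converges pointwise to $(2\pi)^{-1}\widehat{\chi}(\xi-\xi')|\xi'/\xi|^{d}$. For $\xi'$ in a compact subset of $\R\setminus\{0\}$, this kernel and that of the adjoint are bounded by the square-integrable functions $C|\xi|^{\mp d}/(1+|\xi|)$. By dominated convergence and (\ref{normE}), the operators $S_{n}ES_{n}^{*}$ and $S_{n}E^{*}S_{n}^{*}$ converge strongly to a bounded operator $\mathcal{E}$ and to its adjoint. For $\phi\in C_{c}(\R\setminus\{0\})$,
\begin{equation}\label{limE}
\mathcal{E}\phi=\mathcal{V}_{+}(\chi\phi_{+}),\quad\mathcal{E}^{*}\phi=\mathcal{V}_{-}(\chi\phi_{-}),\quad
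\phi_{\pm}(t):=\frac{1}{\sqrt{2\pi}}\int e^{-it\xi}|\xi|^{\pm d}\phi(\xi)\,\dd\xi .
\end{equation}
The same domination shows that $n^{H-1}b(H)^{-1/2}S_{n}V_{-}\one\to c_{H}^{-1/2}\mathcal{V}_{-}\chi$ in $L^{2}(\R)$. Since $V_{-}^{*}(E^{*}E)^{p-1}V_{-}=W(\Sigma W)^{p-1}$, we obtain for $p\geq1$
\begin{equation}\label{mom}
\langle\iota_{n},M_{n}^{p}\iota_{n}\rangle\to c_{H}^{-1}\langle\mathcal{V}_{-}\chi,(\mathcal{E}^{*}\mathcal{E})^{p-1}\mathcal{V}_{-}\chi\rangle .
\end{equation}

We now diagonalize $\mathcal{E}^{*}\mathcal{E}$. The functions $\mathcal{M}_{\pm d}u$ with $u\in C_{c}^{\infty}(0,1)$ are exactly the Fourier transforms of the elements of $C_{c}^{\infty}(\R)$. By Lemma~\ref{mobius} and density, there are isometries $J_{\pm}:L^{2}(\R,\dd s/2\pi)\to L^{2}(\R)$ such that
\[
J_{\pm}\big(\gamma_{\pm d}^{1/2}\mathcal{M}_{\pm d}u\big)=\mathcal{V}_{\pm}u\quad\text{for all interior }u.
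\]
Parseval's identity, in the variables $t$ and $z$, gives for interior $u_{1},u_{2}$
\[
\langle\mathcal{V}_{+}u_{1},\mathcal{V}_{-}u_{2}\rangle=\int_{0}^{1}u_{1}\overline{u_{2}}\,\dd t=\frac{1}{2\pi}\int_{\R}\mathcal{M}_{d}u_{1}\,\overline{\mathcal{M}_{-d}u_{2}}\,\dd s.
\]
This means that $J_{-}^{*}J_{+}=(\gamma_{d}\gamma_{-d})^{-1/2}=m_{H}^{-1/2}$.

By (\ref{limE}), the ranges of $\mathcal{E}$ and $\mathcal{E}^{*}$ lie in those of $J_{+}$ and $J_{-}$. Thus $\mathcal{E}=J_{+}TJ_{-}^{*}$ for some bounded operator $T$. Also $\langle\mathcal{V}_{+}u,\mathcal{E}^{*}\phi\rangle=\int u\overline{\phi_{-}}\,\dd t=\langle\mathcal{V}_{+}u,\phi\rangle$ for interior $u$, so that $\mathcal{E}J_{+}=J_{+}$. Hence $T=m_{H}^{1/2}$ and $\mathcal{E}^{*}\mathcal{E}=J_{-}m_{H}J_{-}^{*}$. The limit in (\ref{mom}) is therefore
\[
\frac{1}{2\pi c_{H}}\int_{\R}m_{H}^{p-1}\gamma_{-d}|\mathcal{M}_{-d}\chi|^{2}\,\dd s
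=\frac{1}{2\pi c_{H}}\int_{\R}m_{H}^{p}\,\frac{|\mathcal{M}_{-d}\chi|^{2}}{\gamma_{d}}\,\dd s=\kappa_{p},
\]
because $\mathcal{M}_{-d}\chi(s)=|\Gamma(1-H+is)|^{2}/\Gamma(2-2H)$.

To include $p=0$, let $\nu_{n}$ be the spectral measure of $M_{n}$ at $\iota_{n}$. The measures $t\,\nu_{n}(\dd t)$ live on $[1,\sin^{-2}\pi H]$ and all their moments converge, so they converge weakly. Integrating $1/t$ gives $\|\iota_{n}\|^{2}\to\kappa_{0}$.

\subsection{Evaluation of the Constants}
Barnes' first lemma states that, for $\alpha,\beta>0$,
\[
\frac{1}{2\pi}\int_{\R}|\Gamma(\alpha+is)\Gamma(\beta+is)|^{2}\,\dd s=\frac{\Gamma(2\alpha)\Gamma(\alpha+\beta)^{2}\Gamma(2\beta)}{\Gamma(2\alpha+2\beta)}.
\]
With $\alpha=1-H$ and $\beta=1/2$ it gives $\kappa_{0}$. By (\ref{mom}),
$c_{H}\kappa_{1}=Q_{-d}(\chi,\chi)=\mathrm{Var}[B_{1}^{1-H}]/c_{1-H}=1/c_{1-H}$.

Both $\kappa_{2}/\kappa_{1}^{2}$ and $v$ are real analytic on $(0,1)$, so it suffices to compare them when $a:=2H-1\in(0,1)$. Let $w(t):=t^{-a}+(1-t)^{-a}$ on $(0,1)$. The beta integral gives
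\[
\mathcal{M}_{d}w(s)=\frac{\pi}{\cos\pi(d-is)}+\frac{\pi}{\cos\pi(d+is)}=\frac{2\pi\cos(\pi d)\,m_{H}(s)}{\cosh\pi s}.
\]
The function $z\mapsto w(t)(t(1-t))^{d+1/2}$ is bounded and integrable. So the computation following (\ref{riesz}) applies to $w$, and yields
\[
C_{d}\iint_{(0,1)^{2}}w(t)w(t')|t-t'|^{a-1}\,\dd t\,\dd t'=\frac{1}{2\pi}\int_{\R}\gamma_{d}|\mathcal{M}_{d}w|^{2}\,\dd s=4c_{H}\cos^{2}(\pi d)\Gamma(2-2H)^{2}\kappa_{2}.
\]
Equivalently,
\[
\frac{\kappa_{2}}{\kappa_{1}^{2}}=2H(2H-1)(1-H)^{2}\iint_{0<t'<t<1}w(t)w(t')(t-t')^{a-1}\,\dd t\,\dd t'.
\]
Expand $w(t)w(t')$ into four terms. Three of them contribute $\pi/((1-a)\sin\pi a)$ each to the integral, by $\int_{0}^{t}t'^{-a}(t-t')^{a-1}\dd t'=\pi/\sin\pi a$ and symmetry. In the remaining term $t^{-a}(1-t')^{-a}$, substitute $q=(1-t)/t$ and $r=qt'/(1-t')$. Its contribution becomes
\[
\int_{0}^{1}\!\!\int_{0}^{\infty}\frac{(1-r)^{a-1}}{(1+q)(q+r)}\,\dd q\,\dd r=\int_{0}^{1}(1-r)^{a-2}\log\frac{1}{r}\,\dd r=\frac{\psi(1)-\psi(a)}{1-a}.
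\]
Adding the four contributions gives (\ref{v}). This proves (1).

\subsection{Preliminary Lemma}
\begin{lemma}\label{compare}
For $H_{1},H_{2}\in\Theta_{H}$ with $|H_{1}-H_{2}|\leq1/L$, for $0\leq j\leq3$, and for either sign,
\[
T_{n}\big(|\partial_{H}^{j}(g_{H}^{\pm1})|_{H=H_{1}}\big)\leq CL^{j}\,T_{n}(g_{H_{2}}^{\pm1}).
\]
\end{lemma}
\begin{proof}
By (\ref{logg}), there is $q<1$ such that the symbols on the left are at most $C|\lambda|^{-q}$. Put $r:=2/(1-q)$. On $\{|\lambda|\geq n^{-r}\}$ the claimed inequality holds pointwise for the symbols. Let $\phi$ be a unit vector in the range of $P$, so that $|\phi|^{2}\leq n/2\pi$. Then $\int_{|\lambda|<n^{-r}}|\lambda|^{-q}|\phi|^{2}\,\dd\lambda\leq C/n$. This part is absorbed by the right-hand side, since for some $c>0$
\[
\int g_{H_{2}}^{\pm1}|\phi|^{2}\,\dd\lambda\geq\frac{c}{n}\int_{|\lambda|>1/n}|\phi|^{2}\,\dd\lambda\geq\frac{c}{n}\Big(1-\frac1\pi\Big).\qedhere
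\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm_drift}~(2)}\label{sec_plug}
Let $\mathcal{I}_{n}:=\{H:|H-H_{0}|\leq L/\sqrt{n}\}$. By (\ref{rootn}), it contains both estimators of $H$ with probability tending to one. Write $\Sigma_{0}:=\Sigma_{n}(H_{0})$ and $\iota:=\iota_{n}(H_{0})$. Then
\begin{equation}\label{Y}
Y:=\frac{n^{H_{0}}\Delta\mathbf{X}_{n}}{\sigma_{0}\,b(H_{0})^{1/2}}=\Sigma_{0}^{1/2}\Big(\zeta+\frac{\mu_{0}}{\sigma_{0}}\iota\Big),\qquad\zeta\sim\mathcal{N}(0,I_{n}),\quad\|\iota\|^{2}\to\kappa_{0}.
\end{equation}
Let $R(H)$ be either $\Sigma_{0}^{1/2}W_{n}(H)\Sigma_{0}^{1/2}$ or $\Sigma_{0}^{1/2}\Sigma_{n}(H)^{-1}\Sigma_{0}^{1/2}$. Lemma~\ref{compare} and Theorem~\ref{thm_spec}~(1) give
\begin{equation}\label{Rj}
\sup_{H\in\mathcal{I}_{n}}\|\partial_{H}^{j}R(H)\|_{\op}=O(L^{j}),\qquad0\leq j\leq3.
\end{equation}
Put $\alpha(H):=\langle\iota,R(H)\zeta\rangle$ and $\beta(H):=\langle\iota,R(H)\iota\rangle$. By (\ref{Rj}), $\mathbb{E}|\alpha^{(j)}|+|\beta^{(j)}|\leq CL^{j}$ on $\mathcal{I}_{n}$. Integrating the next derivative over $\mathcal{I}_{n}$, we obtain for $j=0,1$
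\begin{equation}\label{ab}
\sup_{H\in\mathcal{I}_{n}}\big(|\alpha^{(j)}(H)-\alpha^{(j)}(H_{0})|+|\beta^{(j)}(H)-\beta^{(j)}(H_{0})|\big)=O_{P}(L^{3}/\sqrt{n}).
\end{equation}
With the corresponding choice of $R$, the error of each drift estimator equals $\sigma_{0}\alpha/\beta$, evaluated at the estimate of $H$. By (\ref{ab}), we may evaluate it at $H_{0}$ instead. There $R$ equals $M_{n}$ or $I_{n}$, and $\alpha/\beta$ is centered Gaussian with variance tending to $\kappa_{2}/\kappa_{1}^{2}$ or $1/\kappa_{0}$, respectively.

If $H\neq1/2$, then $m_{H}$ is not constant, so the Cauchy--Schwarz inequality $\kappa_{1}^{2}\leq\kappa_{0}\kappa_{2}$ is strict. Finally, the closed forms give $(\kappa_{0},v)\to(\infty,1)$ as $H\to0$, and $(\kappa_{0},v)\to(1,3/2)$ as $H\to1$. \qed

\section{Proof of Theorem~\ref{thm_hurst}}\label{sec_hurst}
In this section primes denote derivatives in $H$. By (\ref{logg}), we have $\ell,\ell'\in\mathcal{C}_{1}$ and $\ell^{2}\in\mathcal{C}_{2}$.
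\subsection{Preliminary Lemma}
\begin{lemma}\label{score}
Put $\mathcal{R}[h]:=EhE^{*}-\Pi h\Pi$.
\begin{enumerate}[$(1)$]
\item For $h\in\mathcal{C}_{j}$, we have $\|(1-\Pi)h\Pi\|_{F}=O(L^{j-1/2})$ and
\[
\|\mathcal{R}[h]\|_{1}=O(L^{j+1}),\qquad\Tr[h\Pi]=\frac{n}{2\pi}\int_{-\pi}^{\pi}h\,\dd\lambda+O(L^{j}).
\]
\item We have $\|\mathcal{R}[\ell]\|_{\op}=O(L)$ and
\[
\Tr\,\mathcal{R}[\ell]=2\tau_{1}L^{2}+O(L),\qquad\|\mathcal{R}[\ell]\|_{F}^{2}=\tfrac{8}{3}\tau_{2}L^{3}+O(L^{2}).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
(1) Since $E\Pi=\Pi$ and $(1-\Pi)E=0$, we have $(1-\Pi)h\Pi=(1-\Pi)(hE-Eh)\Pi$. The first bound follows from Lemma~\ref{key}~(1).

By (\ref{KS}), (\ref{normE}) and Lemma~\ref{key}~(2), the operators $N$ and $A$ have operator norm $O(1)$ and Frobenius norm $O(L^{1/2})$. As $N^{*}=iA\Pi$ and $|h|\leq CL^{j}+C(x-L)_{+}^{j}$, Lemma~\ref{key}~(1) gives $\|hN^{*}\|_{F}=O(L^{j+1/2})$. Now
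\begin{equation}\label{split}
\mathcal{R}[h]=NhN^{*}+Nh\Pi+(Nh\Pi)^{*},\qquad Nh\Pi=N(1-\Pi)h\Pi .
\end{equation}
Thus $\|Nh\Pi\|_{1}=O(L^{j})$ and $\|NhN^{*}\|_{1}=O(L^{j+1})$. The trace formula follows from $\Tr[h\Pi]=\Tr[hE]-\Tr[Nh\Pi]$ and $\Tr[hE]=\Tr\,T_{n}(h)$.

(2) Let $h:=2\min(x_{+},L)\in\mathcal{C}_{1}$. Since $|\ell-h|\leq C+2(x-L)_{+}$, we have $\|(\ell-h)N^{*}\|_{F}=O(L^{1/2})$. By (\ref{split}), the operator $\mathcal{R}[\ell]-NhN^{*}$ has trace norm $O(L)$ and Frobenius norm $O(L^{1/2})$. It therefore suffices to prove the three assertions for $NhN^{*}$. The first is clear from $\|h\|_{\infty}=2L$.

By (1) and Lemma~\ref{key}~(1), the commutators of $h$ with $\Pi$ and $E$, and hence with $N$ and $N^{*}$, have Frobenius norm $O(L^{1/2})$. For $p=1,2$, moving one factor $h$ past $N$ or $N^{*}$ in $\Tr[(NhN^{*})^{p}]$ thus changes the trace by $O(L^{1/2})\|N\|_{F}\|h\|_{\infty}^{p-1}=O(L^{p})$. Up to $O(L^{p})$, this trace is therefore equal both to $\Tr[h^{p}(NN^{*})^{p}]$ and to $\Tr[h^{p}(N^{*}N)^{p}]$. Averaging the two and using (\ref{KS}) and Lemma~\ref{key}~(2), we get
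\[
\Tr[(NhN^{*})^{p}]=\tfrac12\Tr[h^{p}A^{2p}]+O(L^{p})=2\tau_{p}\int_{0}^{L}(2x)^{p}\,\dd x+O(L^{p}).\qedhere
\]
\end{proof}

\subsection{Comparison of the Likelihood Equations}
With $Y$ as in (\ref{Y}), define the following functions of $H$:
\[
\Lambda:=\langle Y,WY\rangle,\quad\Phi:=\langle Y,(W-\Sigma^{-1})Y\rangle,\quad
\Xi:=\frac{\langle\one,\Sigma^{-1}Y\rangle^{2}}{\langle\one,\Sigma^{-1}\one\rangle},\quad\Upsilon:=\log\det\Sigma .
\]
The QWLE minimizes $\Lambda$. Profiling out $\mu$ and $\sigma$ shows that the MLE minimizes $n\log\widetilde{\Lambda}+\Upsilon$, where $\widetilde{\Lambda}:=\Lambda-\Phi-\Xi\in[0,\Lambda]$. So, with probability tending to one,
\begin{equation}\label{foc}
\Lambda'(\widehat{H}_{n})=0,\qquad\Lambda'(\widetilde{H}_{n})=\big(\Phi'+\Xi'-n^{-1}\widetilde{\Lambda}\Upsilon'\big)(\widetilde{H}_{n}).
\end{equation}

For a symmetric matrix $S$, the operator $V_{+}SV_{+}^{*}=J\Sigma^{1/2}S\Sigma^{1/2}J^{*}$ has the same norms and trace as $\Sigma^{1/2}S\Sigma^{1/2}$. Put $h_{2}:=\ell^{2}-\ell'$. Differentiating the symbols gives
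\begin{equation}\label{deriv}
\begin{aligned}
V_{+}W'V_{+}^{*}&=-E\ell E^{*},&V_{+}(\Sigma^{-1})'V_{+}^{*}&=-\Pi\ell\Pi,\\
V_{+}W''V_{+}^{*}&=Eh_{2}E^{*},&V_{+}(\Sigma^{-1})''V_{+}^{*}&=\Pi h_{2}\Pi-2\Pi\ell(1-\Pi)\ell\Pi .
\end{aligned}
\end{equation}
We estimate the terms of (\ref{foc}) on $\mathcal{I}_{n}$.
\begin{enumerate}[(a)]
\item By (\ref{Rj}), $\sup_{\mathcal{I}_{n}}|\Lambda^{(j)}|=O_{P}(nL^{j})$ for $j\leq3$, and $\mathrm{Var}[\Lambda''(H_{0})]=O(nL^{4})$. By Lemma~\ref{score}~(1), $\mathbb{E}[\Lambda''(H_{0})]=\Tr[Eh_{2}E^{*}]+O(L^{2})=2n\mathcal{G}+O(L^{3})$. Hence $\sup_{\mathcal{I}_{n}}|\Lambda''/n-2\mathcal{G}|=O_{P}(L^{4}/\sqrt{n})$.
\item Let $H\in\mathcal{I}_{n}$. Then $\Sigma_{0}\leq C\Sigma(H)$ by Lemma~\ref{compare}. By (\ref{Y}), (\ref{deriv}) and Lemma~\ref{score}~(1),
\[
\mathbb{E}|\Phi''(H)|\leq C\|V_{+}(W-\Sigma^{-1})''V_{+}^{*}\|_{1}=O(L^{3}).
\]
Integrating over $\mathcal{I}_{n}$ gives $\sup_{\mathcal{I}_{n}}|\Phi'-\Phi'(H_{0})|=o_{P}(1)$.
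\item With the second choice of $R$ in Section~\ref{sec_plug}, we have $\Xi=(\alpha+\beta\mu_{0}/\sigma_{0})^{2}/\beta$ and $\beta(H_{0})\to\kappa_{0}>0$. Hence $\Xi'(H_{0})=O_{P}(L)$ and, by (\ref{ab}), $\sup_{\mathcal{I}_{n}}|\Xi'-\Xi'(H_{0})|=o_{P}(1)$.
\item By Lemma~\ref{score}~(1), both $\Upsilon'=\Tr[\ell\Pi]$ and $\Upsilon''=\Tr[\ell'\Pi]+\|(1-\Pi)\ell\Pi\|_{F}^{2}$ are $O(L)$.
\end{enumerate}
The right-hand side of the second equation in (\ref{foc}) is $O_{P}(L^{2})$, because $\mathbb{E}|\Phi'(H_{0})|\leq C\|\mathcal{R}[\ell]\|_{1}$. Applying the mean value theorem to $\Lambda'$, we conclude that
\begin{equation}\label{master}
2\mathcal{G}\,n(\widehat{H}_{n}-\widetilde{H}_{n})=-\Phi'(H_{0})-\Xi'(H_{0})+O_{P}(1)\,\Upsilon'(H_{0})+o_{P}(1).
\end{equation}

\subsection{Proof in the Case $H_{0}\neq1/2$}
Let $D:=J^{*}\mathcal{R}[\ell]J$ and $G:=J^{*}\ell J$, evaluated at $H_{0}$. By (\ref{deriv}), these are the real symmetric matrices $-\Sigma^{1/2}(W-\Sigma^{-1})'\Sigma^{1/2}$ and $-\Sigma^{1/2}(\Sigma^{-1})'\Sigma^{1/2}$. Both have operator norm $O(L)$, so the drift in (\ref{Y}) changes their quadratic forms only by $O_{P}(L)$. Thus (\ref{master}) and (a) give
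\begin{align*}
2\mathcal{G}\,n(\widehat{H}_{n}-\widetilde{H}_{n})&=\langle\zeta,D\zeta\rangle+O_{P}(L),\\
(2\mathcal{G}+o_{P}(1))\,n(\widehat{H}_{n}-H_{0})&=-\Lambda'(H_{0})=\langle\zeta,G\zeta\rangle+O_{P}(L^{2}).
\end{align*}
By Lemma~\ref{score}, we have $\Tr\,D=2\tau_{1}L^{2}+O(L)$ and $\Tr\,G=O(L)$. Moreover,
\begin{gather*}
\|G\|_{F}^{2}=\Tr[\ell^{2}\Pi]-\|(1-\Pi)\ell\Pi\|_{F}^{2}=2n\mathcal{G}+O(L^{2}),\\
\|D\|_{F}^{2}=\tfrac83\tau_{2}L^{3}+O(L^{2}),\qquad|\Tr[GD]|\leq\|G\|_{\op}\|D\|_{1}=O(L^{3}).
\end{gather*}
For real $t_{1},t_{2}$, the matrix $S:=t_{1}n^{-1/2}G+t_{2}L^{-3/2}D$ therefore satisfies
\[
\|S\|_{\op}\to0,\qquad 2\|S\|_{F}^{2}\to4\mathcal{G}t_{1}^{2}+\tfrac{16}{3}\tau_{2}t_{2}^{2}.
\]
After diagonalizing $S$, Lyapunov's theorem shows that $\langle\zeta,S\zeta\rangle-\Tr\,S$ converges to a centered normal law with this variance. The Cram\'er--Wold device and division by $2\mathcal{G}$ give (1), since $\sqrt{n}(\widehat{H}_{n}-\widetilde{H}_{n})=o_{P}(1)$.

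\subsection{Proof in the Case $H_{0}=1/2$}
Here $g=1$ and $E=\Pi=P$, so $\Phi'(H_{0})=\Upsilon'(H_{0})=0$. Moreover $\iota=n^{-1/2}\one$, and $|J\iota|^{2}$ is the Fej\'er kernel, which is at most $Cn/(1+n|\lambda|)^{2}$. Since $|\ell-2L|\leq C+2|\log(n|\lambda|)|$, we have
\[
\|G\iota-2L\iota\|\leq\|(\ell-2L)J\iota\|=O(1).
\]
In the notation of (c), $R'(H_{0})=-G$. At $H_{0}$ we thus have $\beta=1$, $\alpha\sim\mathcal{N}(0,1)$, $\beta'=-2L+O(1)$ and $\alpha'=-2L\alpha+O_{P}(1)$. Consequently
\[
-\Xi'(H_{0})=2L(\alpha+\mu_{0}/\sigma_{0})^{2}+O_{P}(1),
\]
and (2) follows from (\ref{master}). The last assertion of the theorem holds because $\tau_{1}>0$ in case (1), and the limit is almost surely positive in case (2). \qed

\section{Proof of Lemma~\ref{key}}\label{sec_key}
\subsection{Notation}
For frequencies $\lambda,\lambda'$, put $x:=\log(1/|\lambda|)$, $x':=\log(1/|\lambda'|)$ and $y:=x-x'$. Let
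\[
\Omega:=\{1/n\leq|\lambda|\leq1\}=\{0\leq x\leq L\},\qquad\delta:=\tfrac12-|d|>0.
\]
By (\ref{logg}), the kernel of $E$ is $Pe^{dy+\eta}$, and that of $A$ is
\begin{equation}\label{kernelA}
A(\lambda,\lambda')=2iP(\lambda,\lambda')\sinh(dy+\eta),\qquad\eta:=\tfrac12\big(\omega_{H}(\lambda)-\omega_{H}(\lambda')\big).
\end{equation}
Here $|\eta|\leq C\big||\lambda|-|\lambda'|\big|\leq C\min(1,|y|)$.

\subsection{Proof of (1)}
Put $z:=\max(x,x')-L$. We claim that, for every integer $r\geq0$,
\begin{equation}\label{basic}
\iint_{F}P(\lambda,\lambda')^{2}\,y^{2}e^{2|dy|}(1+z_{+})^{r}\,\dd\lambda\,\dd\lambda'=
\begin{cases}O(L),&F=\Omega^{2},\\O(1),&F=[-\pi,\pi]^{2}\setminus\Omega^{2}.\end{cases}
\end{equation}
Let $S(y):=2|\sinh(y/2)|$. By (\ref{dirichlet}) and $e^{-|y|}\leq S(y)^{-2}$,
\[
|\lambda\lambda'|P(\lambda,\lambda')^{2}\leq\min\big(e^{|y|-2z},S(y)^{-2}\big)\leq S(y)^{-2}e^{-2(z-|y|)_{+}}.
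\]
In each quadrant, $\dd\lambda\,\dd\lambda'=|\lambda\lambda'|\,\dd x\,\dd y$. Fix $y$ and integrate $(1+z_{+})^{r}e^{-2(z-|y|)_{+}}$ in $x$. The set $\Omega^{2}$ contributes at most $L$. The set $\{z\leq0,\ \min(x,x')<0\}$ contributes at most $\log\pi$, and the set $\{z>0\}$ at most $C(1+|y|)^{r+1}$. The function $y^{2}e^{2|dy|}(1+|y|)^{r+1}S(y)^{-2}$ is integrable because $|d|<1/2$. This proves (\ref{basic}).

By (\ref{kernelA}), $|A(\lambda,\lambda')|\leq C|P||y|e^{|dy|}$. The factor $(x-L)_{+}$ is at most $z_{+}$ and vanishes on $\Omega^{2}$, which gives the first bound. For $h\in\mathcal{C}_{j}$, the kernel of $hE-Eh$ is at most $CL^{j-1}(1+z_{+})^{j-1}|P||y|e^{|dy|}$ in modulus, which gives the second.

\subsection{Proof of (2)}
\paragraph{Step 1: a model operator.} Let $U$ be multiplication by $e^{in\lambda/2}$, and define
\[
K(\lambda,\lambda'):=1_{\Omega^{2}}(\lambda,\lambda')\,\frac{\sinh(dy)}{\pi(\lambda-\lambda')},\qquad A_{0}:=UKU^{*}-U^{*}KU.
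\]
The kernel $K$ is real and symmetric, and the kernel of $A_{0}$ is $2i\sin(n(\lambda-\lambda')/2)K(\lambda,\lambda')$. We have $|\eta|\leq C|\lambda-\lambda'|$, and $1/(2\sin(t/2))-1/t$ is bounded for $|t|\leq2$. So (\ref{kernelA}) gives
\begin{equation}\label{diffA}
|(A-A_{0})(\lambda,\lambda')|\leq Ce^{|dy|}\leq C|\lambda\lambda'|^{-|d|}\quad\text{on }\Omega^{2}.
\end{equation}
Together with (\ref{basic}), this shows that $\|A-A_{0}\|_{F}=O(1)$.

Identify $L^{2}(\Omega)$ with $L^{2}([0,L];\mathbb{C}^{2})$ by the unitary map $\phi\mapsto e^{-x/2}(\phi(e^{-x}),\phi(-e^{-x}))$. All kernels below are taken in these coordinates. The kernel of $K$ becomes $k(x-x')$, where
\[
k(y):=\frac{\sinh(dy)}{2\pi}\begin{pmatrix}-1/\sinh(y/2)&1/\cosh(y/2)\\-1/\cosh(y/2)&1/\sinh(y/2)\end{pmatrix}.
\]
This function is smooth, and both it and its derivative are $O(e^{-\delta|y|})$. The kernel of $A_{0}$ is also $O(e^{-\delta|y|})$. In particular, $K$ and $A_{0}$ have operator norm $O(1)$. So does $A$, by (\ref{normE}).

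\paragraph{Step 2: replacing $A$ by $A_{0}$.} Normalize $\|h\|_{\infty}=1$ and expand $A^{2p}=(A_{0}+(A-A_{0}))^{2p}$. A term with at least two factors $A-A_{0}$ has trace norm $O(1)$. A term with exactly one such factor contributes $\Tr[(A-A_{0})A_{0}^{q}hA_{0}^{r}]$, where $q+r=2p-1\geq1$. The kernel of $A_{0}^{q}hA_{0}^{r}$ is bounded and supported in $[0,L]^{2}$. On this square the kernel of $A-A_{0}$ is $O(e^{-\delta(x+x')})$, by (\ref{diffA}). Hence
\[
\Tr[hA^{2p}]=\Tr[hA_{0}^{2p}]+O(1).
\]

\paragraph{Step 3: removing the oscillation.} We show that $\|KU^{\pm2}K\|_{1}=O(1)$. Each of these operators is the sum of two integrals of the form
\[
\int_{0}^{L}\exp(\pm ine^{-t})\,F(t)\,\dd t,
\]
where $F(t)=k_{t}\otimes k_{t}$ has rank one and $k_{t}$ is a column of $k(\cdot-t)$ restricted to $[0,L]$. Both $F$ and its derivative are bounded in trace norm. Moreover,
\[
\Big|\int_{0}^{t}\exp(\pm ine^{-t'})\,\dd t'\Big|=\Big|\int_{ne^{-t}}^{n}e^{\pm iu}\,\frac{\dd u}{u}\Big|\leq2e^{t-L}.
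\]
Integration by parts proves the claim. In the expansion of $A_{0}^{2p}$, every term other than $UK^{2p}U^{*}$ and $U^{*}K^{2p}U$ contains a factor $KU^{\pm2}K$. Since $U$ commutes with $h$,
\[
\Tr[hA_{0}^{2p}]=2\Tr[hK^{2p}]+O(1).
\]

\paragraph{Step 4: the Wiener--Hopf trace.} For $|\mathrm{Re}\,w|<1/2$, we have
\[
\mathrm{p.v.}\!\int_{\R}\frac{e^{wy}\,\dd y}{2\sinh(y/2)}=\pi\tan\pi w,\qquad\int_{\R}\frac{e^{wy}\,\dd y}{2\cosh(y/2)}=\frac{\pi}{\cos\pi w}.
\]
Taking $w=\pm d+is$, we find
\[
\widehat{k}(s)=\frac{\sin\pi d}{\cosh^{2}\pi s-\sin^{2}\pi d}\begin{pmatrix}-\cos\pi d&i\sinh\pi s\\-i\sinh\pi s&\cos\pi d\end{pmatrix},\qquad
\widehat{k}(s)^{2}=(m_{H}(s)-1)I_{2}.
\]
So the $2p$-fold convolution of $k$ takes the value $\tau_{p}I_{2}$ at the origin. This value is an integral over closed paths of $2p$ steps in $\R$ that start at $x$. The kernel $K^{2p}(x,x)$ is the same integral restricted to paths that stay in $[0,L]$. A path that leaves $[0,L]$ has length at least $\min(x,L-x)$. The exponential decay of $k$ therefore gives
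\[
K^{2p}(x,x)=\tau_{p}I_{2}+O\big(e^{-\delta\min(x,L-x)/2}\big).
\]
Consequently $\Tr[hK^{2p}]=2\tau_{p}\int_{0}^{L}h(e^{-x})\,\dd x+O(1)$. With Steps 2 and 3, this proves (2). \qed

\end{document}
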